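# Multidimensional Scaling with Unknown Node Biases and Dense Outliers: The Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Measured distances are often spoiled in two ways: each node adds its own bias to all its measurements, and individual links carry outliers, most of them positive. Robust Multi-Dimensional Scaling (MDS) usually treats such errors as sparse. We show that neither kind has to be. Consider $n$ random points in fixed dimension, each with an arbitrary unknown bias. A link is free of outliers with probability $a\log n/n$, and may carry an outlier of either sign with probability $b\log n/n$. An adversary inflates or erases all other links at will. If $\sqrt a-\sqrt b>\sqrt2$, we recover every point and every bias in polynomial time, with stability under noise. If $\sqrt a-\sqrt b<\sqrt2$, no method succeeds, even when the biases are known. The threshold does not depend on the dimension or on the distribution of the points. Minimizing an $\ell_1$ penalty can miss it. Our method instead solves a zero-sum game between configurations.

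**Index Terms**—Multidimensional scaling, outlier detection, additive constants, non-line-of-sight localization, semidefinite programming, sharp threshold.

## I. INTRODUCTION

Classical MDS reconstructs a point set from its distances, and a few gross errors are enough to ruin it. Kong, Qi and Qi [1] traced this weakness to the subspace of matrices $\mathbf 1z^T+z\mathbf 1^T$, from which the method draws a dense correction. They proposed one sparse model for errors attached to nodes and another for errors attached to links. Their algorithms converge to stationary points, and they name the unsquared (stress) formulation as the next case to study. This paper determines when the true configuration can be recovered in the presence of both kinds of error.

Suppose that we observe
$$\delta_{ij}=\|x_i-x_j\|+z_i^*+z_j^*+\epsilon_{ij}+\eta_{ij},\qquad i<j. \tag{1}$$
Here $z_i^*$ is a node bias, $\epsilon_{ij}$ is small noise and $\eta_{ij}$ is an outlier. Equal biases give the classical additive constant problem [2]. Unequal biases describe hardware delays in time-of-arrival ranging and access delays in networks [3]. Outliers arise mainly on non-line-of-sight (NLOS) links, where they are nonnegative.

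Earlier guarantees concern known biases. Javanmard and Montanari [4] treat bounded noise on geometric graphs. Ekambaram, Fanti and Ramchandran [5] prove that an NLOS relaxation is exact under a deterministic condition called non-contractibility. Zhang, Zhao and Ding [6] give risk bounds for sparse positive outliers. Deng and Wang [7] recover the points exactly when a small fraction of each row is corrupted. Bhore et al. [8] approximately minimize the number of violated distances. That criterion cannot work here, because a dilated configuration may agree with almost every measurement.

Our contributions are as follows.

- (i) We find the sharp threshold for exact recovery in (1), see Thm. 3.1. At the threshold only $O(\log n)$ of a node's $n-1$ measurements need be free of outliers.
- (ii) We attain it in polynomial time, see Thms. 5.1 and 5.2. Unknown biases therefore do not move the threshold.
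- (iii) We show that no weighting of the positive and negative parts of the $\ell_1$ penalty attains it in general, see Example 3.2.

Several ideas are borrowed. The same threshold governs the two-community stochastic block model [9], [10], and our logarithmic-mean weight is used there too [11]. Our adversary is of the semirandom type of [12]. Estimation through pairwise tests follows [13], and the resulting game is a maximal lottery [14]. Conditioning a semidefinite relaxation on a few variables is as in [15].

Sect. II sets up the model and Sect. III states the threshold. Sects. IV and V give the algorithm and its analysis, and Sect. VI concludes. The proofs are in the appendices.

## II. BACKGROUND, MODEL AND PAIR LAWS

### A. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B(t)$ for the ball of radius $t$ about $0$, and $t_\pm=\max(\pm t,0)$. Rigid motions include reflections.

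A *label* is a pair $(y,z)\in\mathbb R^r\times\mathbb R$ of a position and a bias, with norm $|(y,z)|=\|y\|+|z|$. For a labelling $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_i=(y_i,z_i)$, put
$$\phi_{ij}(\theta)=\|y_i-y_j\|+z_i+z_j,\qquad H_{ij}=\phi_{ij}(\theta)-\phi_{ij}(\theta^*),$$
where $\theta_i^*=(x_i,z_i^*)$. Given $\alpha\in(0,1)$, define
$$\rho(\theta,\theta')=\frac1{n^2}\sum_{i\ne j}|\phi_{ij}(\theta)-\phi_{ij}(\theta')|^\alpha,\qquad
\operatorname{err}(\theta)=\min_{\mathcal T}\frac1n\sum_i|(\mathcal Ty_i,z_i)-\theta_i^*|^\alpha,$$
where $\mathcal T$ ranges over rigid motions. Since $t^\alpha$ is subadditive, $\rho$ obeys the triangle inequality.

Constants $c,C>0$ depend only on the quantities $\mu,a,b$ below and may change from line to line. "W.h.p." means with probability tending to one.

### B. The Measurement Model

Fix $r\ge2$. The points $x_i$ are independent with law $\mu$. We assume only that $\mu$ has a density, and that its support lies in $\mathbb B(1)$ and has nonempty interior.

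Fix $a>0$ and $b\ge0$. Independently of the points and of the other links, each link $\{i,j\}$ is

- *clean* with probability $p=a\log n/n$, and then $\eta_{ij}=0$;
- *wild* with probability $q=b\log n/n$, and then $\eta_{ij}\in(-\infty,\infty]$;
- *blocked* otherwise, and then $\eta_{ij}\in[0,\infty]$.

The value $\infty$ stands for a missing measurement. The link types are not observed. An adversary who sees the points and the types chooses the outliers, the biases $|z_i^*|\le B$ and the noise $|\epsilon_{ij}|\le\sigma$. The bounds $B\ge10$ and $0<\sigma\le1$ are known.

Let $A$ and $W$ be the adjacency matrices of the clean and the wild links. W.h.p. their row sums are at most $C\log n$. We also use [16, Thm. 5.2]: if a graph has independent edges of probability at most $d/n$, with $d\ge c\log n$, then w.h.p. its adjacency matrix is within $C\sqrt d$ of its mean. Thus, w.h.p.,
$$\|A-\mathbb EA\|+\|W-\mathbb EW\|\le C\sqrt{\log n}. \tag{2}$$

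### C. Pair Laws

Give each node a finite set $\Lambda_i$ of labels with positions in $\mathbb B(3)$. A *pair law* is a positive semidefinite matrix $\pi$, indexed by the pairs $(i,\xi)$ with $\xi\in\Lambda_i$, of the following form. Its $i$th diagonal block is $\operatorname{Diag}(\pi_i)$ for a probability vector $\pi_i$. Its $(i,j)$ block is a probability distribution with marginals $\pi_i$ and $\pi_j$.

The expectation $\mathbb E_\pi$ is defined for sums of functions of at most two labels. Every labelling gives a pair law, as a point mass.

Take a prime $N\in[n,2n]$ and a constant $m$. For residues $s$ and $t\ne0$ modulo $N$, the nodes among $s+t,\dots,s+mt$ form an *anchor set*. For random $(s,t)$, any two of these terms are a uniform pair of distinct residues.

Let $\Pi$ consist of the pair laws that, for every anchor set $R$, are mixtures of pair laws giving each node of $R$ a deterministic label. We call the terms of these mixtures *components*. One component per labelling of $R$ suffices. Hence $\Pi$ is compact and convex, contains all labellings, and has a semidefinite description with $O(n^4\max_i|\Lambda_i|^{m+2})$ variables.

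## III. THE THRESHOLD AND THE FAILURE OF $\ell_1$

### A. Main Result

*Theorem 3.1:*

(i) Suppose $\sqrt a-\sqrt b>\sqrt2$. There are $\alpha\in(0,1)$ and a deterministic algorithm with the following property. W.h.p., for all $B,\sigma$ and all choices of the adversary, its output satisfies
$$\operatorname{err}(\hat\theta)\le C\sigma^\alpha .$$
Its running time is at most $Cn^{c_*}\log^C(B/\sigma)$, where $c_*$ is an absolute constant.

(ii) Suppose $\sqrt a-\sqrt b<\sqrt2$. There are $c_0>0$ and a randomized adversary, using neither biases nor noise, against which every estimator fails w.h.p.: after any rigid motion, some point is misplaced by at least $c_0$.

Part (i) follows from Thm. 5.2, and part (ii) is proved in Appendix C.

By (i), 99% of the nodes have error $O(\sigma)$. Without noise we may take $\sigma=\varepsilon(Cn)^{-1/\alpha}$. Then *every* point and bias is found to within $\varepsilon$, and every finite outlier to within $2\varepsilon$, in time polynomial in $n$ and $\log(B/\varepsilon)$. This is what we mean by exact recovery.

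For pure NLOS errors, $b=0$, the threshold is $p=2\log n/n$. Rigidity of the clean graph already requires $p\sim\log n/n$ [17]. So hiding the clean links among arbitrary overestimates, and adding unknown biases, costs exactly a factor of two over rigidity.

Denser models reduce to the theorem by erasing links at random. In particular, recovery is possible whenever $p\ge(1+c)q$ and $pn/\log n\to\infty$.

To see where the threshold comes from, take two candidate labels for one node. They split the other nodes into two groups, according to which candidate predicts the larger value. A measurement at the smaller prediction occurs at rate at least $p$ if that prediction is right, and at rate at most $q$ if it is wrong. This is the testing problem of the block model. The difficulty is to carry out all these tests at once, over a continuum of labels, with no trusted node.

### B. Why $\ell_1$ Is Not Enough

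For $\kappa\in(0,1)$, let $\ell(t)=\kappa t_++(1-\kappa)t_-$ be the quantile loss [18]. The natural analogue of the $\ell_1$ models in [1] minimizes $\sum_{i<j}\ell(\delta_{ij}-\phi_{ij}(\theta))$.

*Example 3.2:* Let $\mu$ be uniform on the unit disc, $b=0$ and $2<a\le2.7$. Let every blocked link have $\eta_{ij}=1$, and let there be no noise. Then w.h.p. $\theta^*$ is not even a local minimizer, whatever $\kappa$ is.

Indeed, let $\vartheta$ be the angle between $x$ and $x-y$. For $\|x\|=1$ and $y\sim\mu$, the signed angle has density $(2/\pi)\cos^2\vartheta$ on $(-\pi/2,\pi/2)$. Hence
$$\mathbb E\cos\vartheta=\frac8{3\pi}<0.85,\qquad \mathbb P(\cos\vartheta\le0.85)=0.361\ldots<0.37 .$$
By continuity and Hoeffding's inequality, w.h.p. both bounds hold empirically for all nodes $x=x_i$ in a thin boundary ring.

Given the points, such a node has no clean neighbour with $\cos\vartheta\le0.85$ with probability at least $n^{-0.37a-o(1)}$. Two of these events share at most one link, and $0.37a<1$. Chebyshev's inequality therefore yields such a node $i$ w.h.p.

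Move it inward by a small $t>0$ and raise its bias by $0.85t$. Then $H_{ij}=t(0.85-\cos\vartheta_j)+o(t)$, which is negative on its clean links. The objective changes by $-\kappa\sum_jH_{ij}<0$.

## IV. MAJORITY MDS

### A. The Comparison Game

The $\ell_1$ criterion compares two labellings by the mean of their differences, and a skewed difference can mislead it. We compare them by an approximate majority vote.

Assume $\sqrt a-\sqrt b>\sqrt2$. We may take $b>0$, since declaring a few random blocked links wild only helps the adversary. Set
$$\kappa=\frac{p-q}{\log(p/q)}\in(q,p).$$
On link $\{i,j\}$, the advantage of a prediction $s$ over a prediction $t$ is
$$\psi_{ij}(s,t)=\frac{\kappa(s-t)+(t-\delta_{ij})_+-(s-\delta_{ij})_+}{|s-t|^{1-\alpha}},\qquad \psi_{ij}(s,s)=0. \tag{3}$$
For finite $\delta_{ij}$, the numerator equals $\ell(\delta_{ij}-t)-\ell(\delta_{ij}-s)$. Thus $\alpha=1$ gives the $\ell_1$ comparison, while a small $\alpha$ gives the links nearly equal votes.

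For $\pi,\pi'\in\Pi$, let
$$\Psi(\pi,\pi')=\sum_{i\ne j}\mathbb E_{\theta\sim\pi}\mathbb E_{\theta'\sim\pi'}\,\psi_{ij}\big(\phi_{ij}(\theta),\phi_{ij}(\theta')\big).$$
This form is bilinear and antisymmetric, so the minimax theorem gives $\max_\pi\min_{\pi'}\Psi=0$. We compute $\hat\pi\in\Pi$, together with its components, such that
$$\Psi(\hat\pi,\pi')\ge-\sigma^\alpha\qquad\text{for all }\pi'\in\Pi. \tag{4}$$

This takes polynomial time by the ellipsoid method [19], because the concave function $\min_{\pi'}\Psi(\cdot,\pi')$ is evaluated by a semidefinite program. The uniform product law supplies a relative interior point. Apart from the zeros forced by the linear constraints, the entries and eigenvalues of its weighted components are at least inverse polynomial in the size of the program.

### B. Algorithm: MMDS

Let $\mathcal X=\mathbb B(3)\times[-2B,2B]$ and fix $\tau\le0.1$. Choose a set $\mathcal N$ such that every $v\in\mathbb R^{r+1}$ with $|v|\le5B$ lies within $\tau(|v|+\sigma)$ of $\mathcal N$. One grid per dyadic shell gives $|\mathcal N|=O(\tau^{-r-1}\log(B/\sigma))$.

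**Algorithm 1 MMDS**

1. **Input:** $\delta$, $B$, $\sigma$. Set $\theta^0=0$ and $k=0$.
2. **Labels:** Let $\Lambda_i$ be the projection of $\theta_i^k+\mathcal N$ onto $\mathcal X$.
3. **Game:** Compute $\hat\pi$ satisfying (4).
4. **Rounding:** For each component $\pi'$ of $\hat\pi$, form a candidate $\theta'$ by choosing each $\theta_i'\in\Lambda_i$ to minimize $\mathbb E_{\pi'}|\theta_i-\theta_i'|^\alpha$. Keep the candidate that minimizes $\mathbb E_{\hat\pi}\rho(\theta,\theta')$.
5. **Update:** Translate its positions to have centroid zero, and call the result $\theta^{k+1}$. Increase $k$, and return to Step 2 unless $k=\lceil\log_2(2B/\sigma)\rceil$.

## V. CONVERGENCE ANALYSIS

For a pair law $\pi$ and a rigid motion $\mathcal T$, define
$$\mathcal E(\pi)=\mathbb E_\pi\rho(\theta,\theta^*),\qquad T(\pi,\mathcal T)=\sum_i\mathbb E_\pi|(\mathcal Ty_i,z_i)-\theta_i^*|^\alpha,$$
$$G(\pi)=\sum_{i\ne j}\mathbb E_\pi\big[(A_{ij}-\kappa)(H_{ij})_+^\alpha+(\kappa-W_{ij})(H_{ij})_-^\alpha\big].$$
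Without noise, $G(\pi)$ is a lower bound on the advantage of the truth over $\pi$, whatever the outliers are. The next result, proved in Appendix A, says that the truth wins by a margin proportional to its opponent's error.

*Theorem 5.1:* There are constants $\alpha$ and $m$ such that w.h.p. the following hold for all biases, all finite label sets with positions in $\mathbb B(3)$, and all $\pi\in\Pi$ with any choice of components.

- (i) Some component $\pi'$ and some rigid motion $\mathcal T$ satisfy $T(\pi',\mathcal T)\le Cn\,\mathcal E(\pi)$.
- (ii) $G(\pi)\ge c\,n\log n\;\mathcal E(\pi)$.

The constants do not depend on the label sets. This yields linear convergence, proved in Appendix B.

*Theorem 5.2:* If $\tau$ is a small enough constant, then w.h.p., for all $B,\sigma$ and all choices of the adversary,
$$\operatorname{err}(\theta^{k+1})\le\tfrac12\operatorname{err}(\theta^k)+C\sigma^\alpha .$$

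Since $\operatorname{err}(\theta^0)\le(2B)^\alpha$, Thm. 3.1(i) follows.

## VI. CONCLUSION

Sparsity is not what limits outlier removal in model (1). The limit is set by the supply of clean links relative to the links that may be too short, and it is unchanged by node biases. The same holds for the squared model of [1], see Remark C.1.

The exponent of $n$ in our running time is absolute, but the other constants are large, and we report no numerical experiments. A practical method at the threshold remains to be found, as does the threshold when the link probabilities depend on distance.

## APPENDIX A: PROOF OF THEOREM 5.1

For $s\in\mathbb R^r$, $w=(u,e)$ and $w'=(u',e')$, let
$$H(s;w,w')=\|s+u-u'\|-\|s\|+e+e',\qquad g^\pm=(H_\pm)^\alpha .$$
Given $\mathcal T$, the *displacement* of node $i$ is $w_i=(u_i,e_i)=(\mathcal Ty_i,z_i)-\theta_i^*$. Then $H_{ij}=H(x_i-x_j;w_i,w_j)$, so the true biases play no further role.

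Call $\mathcal T$ *admissible* if it maps $\mathbb B(3)$ into $\mathbb B(7)$. Then $\|u_i\|\le8$, and we consider only such displacements. We use two elementary facts.

- **(H1)** $H(s;0,0)=0$, and $H$ is 1-Lipschitz in each of $w$ and $w'$.
- **(H2)** $H$ is Lipschitz in $s$, with $\|\nabla_sH\|\le2\|u-u'\|/\|s\|$ almost everywhere.

Let $\mathcal F$ be the family of functions $f(y)=H(x-y;w,0)/|w|$ on $\mathbb B(1)$, where $w\ne0$ and $x\in\mathbb B(1)$. We call $x$ the *pole* of $f$. Then $|f|\le1$ and $\|\nabla f(y)\|\le2/\|y-x\|$. Since $\mu$ has a density, small balls have uniformly small measure.

*Lemma A.1:* (i) $\sup_{f\in\mathcal F}\mu(|f|\le\varepsilon)\to0$ as $\varepsilon\to0$.

(ii) For each $\varepsilon>0$ there is a finite $\mathcal F_\varepsilon\subset\mathcal F$ with the following property. Every $f\in\mathcal F$ is within $\varepsilon$ of some $\bar f\in\mathcal F_\varepsilon$ outside the ball $B_{\bar f}$ of radius $\varepsilon$ about the pole of $\bar f$.

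*Proof:* (i) Otherwise there are $f_k$ with $\mu(|f_k|\le1/k)\ge c$. Pass to a subsequence along which the poles tend to $x$, $w_k/|w_k|\to(u^\circ,e^\circ)$ and $|w_k|\to t\in[0,\infty]$.

- If $t=\infty$, then $|f_k|\to1$, because $u_k$ is bounded.
- If $0<t<\infty$, the limit belongs to $\mathcal F$. It is either a nonzero constant, or smooth with nonzero gradient off a line.
- If $t=0$, the limit off $x$ is $\langle u^\circ,x-y\rangle/\|x-y\|+e^\circ$.

As $r\ge2$, in each case $|f_k|$ has a nonzero limit almost everywhere. Dominated convergence gives a contradiction.

(ii) Divide the poles into cells of diameter $\varepsilon/4$. The functions with poles in one cell are equicontinuous at distance at least $\varepsilon/2$ from that cell. Apply the Arzelà–Ascoli theorem. ∎

*Lemma A.2:* For a suitable $m$, w.h.p. at least half of the anchor sets $R$ are *good* in the following sense. For any labels on $R$, there is an admissible $\mathcal T$ such that, for every node $i$ and every extension of the labels to $R\cup\{i\}$,
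$$|w_i|\le C\max\{|H_{kl}|:\ k\ne l,\ \ k,l\in R\cup\{i\}\}. \tag{5}$$
Here all labels have positions in $\mathbb B(3)$.

*Proof: Step 1: a reference lattice.* Take a ball $B_0$ whose concentric double $B_1$ lies in the support of $\mu$. By Lemma A.1(i), there is $\varepsilon_0>0$ such that every $f\in\mathcal F$ has $|f|>\varepsilon_0$ at some point of $B_0$ at distance at least $\varepsilon_0$ from its pole. Then $|f|\ge\varepsilon_0/2$ within $\varepsilon_0^2/8$ of that point.

Let $\{v_k\}$ be the points in $B_1$ of a fine cubic lattice. Call $v_k$ *inner* if all lattice points within ten mesh widths of it lie in $B_1$. For a fine enough mesh the inner points affinely span $\mathbb R^r$, and
$$\max_{k\text{ inner}}|f(v_k')|\ge\varepsilon_0/2\quad\text{for all } f\in\mathcal F,\text{ whenever all }\|v_k'-v_k\|\le\varepsilon_0^2/16. \tag{6}$$

*Step 2: local rigidity.* At the configuration $(v_k)$, the linearization of $H_{kl}$ is
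$$L_{kl}=\frac{\langle u_k-u_l,v_k-v_l\rangle}{\|v_k-v_l\|}+e_k+e_l .$$
Suppose all $L_{kl}$ vanish. An inner $v_k$ is the midpoint of some $v_j,v_l$, so $2e_k=L_{jk}+L_{kl}-L_{jl}=0$. On the inner points, $u$ therefore preserves all distances to first order, and is an infinitesimal rigid motion. Subtract that motion from all $u_k$.

If now $w_j\ne0$ for some other point, apply (6) with pole $v_j$ and displacement $tw_j$, and let $t\to0$. This gives $L_{jk}\ne0$ for an inner $k$, a contradiction. Hence the kernel of $L$ consists of the infinitesimal rigid motions.

By continuity and Taylor's theorem, there is $\varepsilon_1\in(0,\varepsilon_0^2/16)$ with the following property. Suppose the true points are within $\varepsilon_1$ of the $v_k$, all $|w_k|\le\varepsilon_1$, and $u$ is orthogonal to the infinitesimal rigid motions of the true points. Then
$$\max_k|w_k|\le C\max_{k\ne l}|H_{kl}|. \tag{7}$$

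*Step 3: reaching the local regime.* Take $\varepsilon_2$ much smaller than $\varepsilon_1$ and the mesh. Cover $\mathbb B(3)$ by $M$ sets of diameter $\varepsilon_2$. Consider the anchor sets having at least $2M+1$ nodes within $\varepsilon_2$ of each $v_k$.

W.h.p. each of these neighbourhoods contains at least $cn$ nodes. The number that fall in a random anchor set has mean at least $cm/2$, and variance at most its mean. So for large $m$, Chebyshev's inequality shows that at least half of the anchor sets qualify. We show that these are good.

Let $h=\max_{k\ne l\in R}|H_{kl}|$, and suppose first that $h\le\varepsilon_2$. Among the anchors near each $v_k$, three have label positions in the same covering set. Each pair of the three has $|e_j+e_l|\le3\varepsilon_2$, so each of them has $|e_j|\le5\varepsilon_2$. Select one such anchor for each $v_k$.

The distances between the selected label positions are within $11\varepsilon_2$ of the true distances. Let $\mathcal T$ be their least-squares alignment with the true points. It matches the centroids, so it is admissible. Its residual is orthogonal to the infinitesimal rigid motions. By compactness, the selected anchors have $|w_k|\le\varepsilon_1$ if $\varepsilon_2$ is small enough.

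Thus (7) gives (5) for the selected anchors. For any other node $i$, (6) and (H1) give
$$\tfrac12\varepsilon_0|w_i|\le\max_{k\text{ selected}}(|H_{ik}|+|w_k|),$$
which again yields (5).

If $h>\varepsilon_2$, take $\mathcal T$ to be the identity. Then $\|u_i\|\le4$, and $|e_k+e_l|\le|H_{kl}|+6$ for every pair. Apply this to a triangle formed by $i$ and two anchors. Since $1<h/\varepsilon_2$, (5) follows. ∎

We next move one node at a time. Put
$$S_i(w)=\sum_{j\ne i}\big[(A_{ij}-\kappa)\,g^+(x_i-x_j;w,0)+(\kappa-W_{ij})\,g^-(x_i-x_j;w,0)\big].$$
Let $\bar S_i(w)$ be the same sum with $A_{ij},W_{ij}$ replaced by $p,q$. Then $0\le\bar S_i(w)\le a|w|^\alpha\log n$.

*Lemma A.3:* (i) There are $\alpha,\gamma\in(0,1)$ such that w.h.p. $S_i(w)\ge\gamma\bar S_i(w)$ for all $i$ and $w$.

(ii) For this $\alpha$ and every fixed $\omega>0$, w.h.p. all but $\omega n$ nodes satisfy $|S_i(w)-\bar S_i(w)|\le\omega|w|^\alpha\log n$ for all $w$.

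*Proof:* (i) Let $\Gamma=(\sqrt a-\sqrt b)^2/2>1$, and fix a small $\nu>0$. For $\bar f\in\mathcal F_\varepsilon$ put
$$P_+=\{\bar f\ge2\varepsilon\}\setminus B_{\bar f},\qquad P_-=\{\bar f\le-2\varepsilon\}\setminus B_{\bar f},$$
and let $P_0$ be the rest of $\mathbb B(1)$. By Lemma A.1, choose $\varepsilon$ so that always $\mu(P_0)\le\nu$. Then choose $\alpha$ so that $\varepsilon^\alpha\ge1-\nu$.

Suppose $\bar f$ approximates the function with pole $x_i$ and displacement $w$. Then $S_i(w)/|w|^\alpha\ge\sum_{j\ne i}Y_j$, where
$$Y_j=\begin{cases}(1-\nu)A_{ij}-\kappa,&x_j\in P_+,\\ (1-\nu)\kappa-W_{ij},&x_j\in P_-,\\ -\kappa-W_{ij},&x_j\in P_0.\end{cases}$$
For fixed $i$ and $\bar f$, the $Y_j$ are independent and identically distributed.

Take $\lambda=\frac12\log(p/q)$, so that $\lambda\kappa=(p-q)/2$. Direct expansion shows that both $\mathbb Ee^{-\lambda(A_{ij}-\kappa)}$ and $\mathbb Ee^{-\lambda(\kappa-W_{ij})}$ equal
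$$1-\tfrac12(\sqrt p-\sqrt q)^2+O(p^2).$$
Because these agree, it does not matter how the mass is divided between $P_+$ and $P_-$. The factors $1-\nu$ and the set $P_0$ contribute at most $C\nu p$ to $\mathbb Ee^{-\lambda Y_j}$. Hence
$$\mathbb P\Big(\sum_jY_j\le\nu\log n\Big)\le n^{-\Gamma+C\nu+o(1)}.$$
For small $\nu$ this is $o(1/n)$. A union bound over $i$ and $\bar f$ proves (i), with $\gamma=\nu/a$.

(ii) Use a new, smaller $\varepsilon$. Replacing $f$ by $\bar f$ changes $(S_i-\bar S_i)/|w|^\alpha$ by at most
$$\sum_{j\ne i}(A_{ij}+W_{ij}+2p)\big(\varepsilon^\alpha+\mathbf 1[x_j\in B_{\bar f}]\big).$$
For small $\varepsilon$, this bound has mean at most $\frac\omega2\log n$. The sum obtained after the replacement has mean zero. Both have variance $O(\log n)$, and there are finitely many $\bar f$. So each node fails with probability $o(1)$, and Markov's inequality gives (ii). ∎

Moving both ends of a link produces the *interaction*
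$$I^\pm(s;w,w')=g^\pm(s;w,w')-g^\pm(s;w,0)-g^\pm(s;0,w').$$
By (H1),
$$|I^\pm|\le2\min(|w|,|w'|)^\alpha. \tag{8}$$
Write $I_{ij}^\pm=I^\pm(x_i-x_j;w_i,w_j)$.

*Lemma A.4:* For every fixed $\omega>0$, w.h.p. all pair laws $\pi$ and all admissible $\mathcal T$ satisfy
$$\Big|\sum_{i\ne j}(A_{ij}-p)\,\mathbb E_\pi I_{ij}^+\Big|+\Big|\sum_{i\ne j}(W_{ij}-q)\,\mathbb E_\pi I_{ij}^-\Big|\le\omega\,T(\pi,\mathcal T)\log n .$$

*Proof:* The two sums are treated alike, so we consider the first. Write $T=T(\pi,\mathcal T)$ and fix $\varepsilon\le1/4$.

Partition the pairs $(x,w)$ with $w\ne0$ into classes. A class of *scale* $k\in\mathbb Z$ is the product of a set of diameter at most $\varepsilon^2$ and a subset of $\{2^k\le|w|<2^{k+1}\}$ of diameter at most $\varepsilon2^k$. The number of classes per scale is bounded in terms of $\varepsilon$. Choose a representative $(x_\beta,w_\beta)$ of each class $\beta$.

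Let $\tilde I_{ij}$ be the value of $I^+$ at the representatives of $(x_i,w_i)$ and $(x_j,w_j)$. If either displacement is zero, put $\tilde I_{ij}=I^+_{ij}=0$.

If $\|x_i-x_j\|\ge\varepsilon$, then (H1) and (H2) give
$$|I_{ij}^+-\tilde I_{ij}|\le C\varepsilon^\alpha\max(|w_i|,|w_j|)^\alpha.$$
By (8), this difference is always at most $C\min(|w_i|,|w_j|)^\alpha$. Taking the geometric mean of the two bounds where both apply, we get
$$|I_{ij}^+-\tilde I_{ij}|\le C\big(\varepsilon^{\alpha/2}+\mathbf 1[\|x_i-x_j\|<\varepsilon]\big)\big(|w_i|^\alpha+|w_j|^\alpha\big).$$
Replacing $I^+$ by $\tilde I$ therefore costs at most
$$CT\max_i\sum_{j\ne i}(A_{ij}+p)\big(\varepsilon^{\alpha/2}+\mathbf 1[\|x_i-x_j\|<\varepsilon]\big).$$
A binomial variable with mean $M$ exceeds $t>M$ with probability at most $(eM/t)^t$. So for small $\varepsilon$, w.h.p. this cost is at most $\frac\omega4T\log n$.

Now put
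$$K_{\beta\beta'}=\frac{I^+(x_\beta-x_{\beta'};w_\beta,w_{\beta'})}{(|w_\beta||w_{\beta'}|)^{\alpha/2}} .$$
For classes of scales $k$ and $k'$, (8) gives $|K_{\beta\beta'}|\le4\cdot2^{-\alpha|k-k'|/2}$. The absolute row and column sums are bounded, so $\|K\|\le C_\varepsilon$, however many scales occur.

Since $\pi\succeq0$, it is the Gram matrix of vectors indexed by $(i,\xi)$. The vectors of a single node are orthogonal. Let $V_{i\beta}$ be $|w_\beta|^{\alpha/2}$ times the sum of those vectors of node $i$ whose label puts it in class $\beta$. Then $\sum_{i,\beta}\|V_{i\beta}\|^2\le2T$, and
$$\mathbb E_\pi\tilde I_{ij}=\sum_{\beta,\beta'}K_{\beta\beta'}\langle V_{i\beta},V_{j\beta'}\rangle .$$
Consequently, by (2),
$$\Big|\sum_{i\ne j}(A_{ij}-p)\,\mathbb E_\pi\tilde I_{ij}\Big|\le2T\,\|(A-\mathbb EA)\otimes K\|\le CC_\varepsilon T\sqrt{\log n}.$$
For large $n$ this is at most $\frac\omega4T\log n$. ∎

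*Proof (Thm. 5.1):* Choose a good anchor set uniformly at random. Choose one of its components $\pi'$ according to the mixture weights, and take $\mathcal T$ from Lemma A.2. Write $\operatorname{Av}$ for the average over these choices.

A given node is an anchor with probability at most $C/n$, and a given pair of nodes with probability at most $C/n^2$. Raise (5) to the power $\alpha$, bound the maximum by the sum, and sum over $i$. This gives
$$\operatorname{Av}T(\pi',\mathcal T)\le Cn\,\mathcal E(\pi), \tag{9}$$
which proves (i).

For (ii), fix one $(\pi',\mathcal T)$ and write $T=T(\pi',\mathcal T)$. Let $\bar G$ be $G(\pi')$ with $A_{ij},W_{ij}$ replaced by $p,q$. All its terms are nonnegative, and
$$\bar G\ge\min(p-\kappa,\kappa-q)\,n^2\mathcal E(\pi')=c\,n\log n\;\mathcal E(\pi').$$

Let $Q$ be the exceptional set of Lemma A.3(ii), so $|Q|\le\omega n$. Split each $g^\pm$ into its two one-node terms and its interaction. Lemmas A.4 and A.3 give
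$$\begin{aligned}G(\pi')&\ge\bar G+2\sum_i\mathbb E_{\pi'}[S_i(w_i)-\bar S_i(w_i)]-\omega T\log n\\&\ge\bar G-2(1-\gamma)\sum_{i\in Q}\mathbb E_{\pi'}\bar S_i(w_i)-3\omega T\log n .\end{aligned}$$

Let $i\in Q$. For $j\notin Q$, the $j$th term of $\bar S_i(w_i)$ exceeds the $(i,j)$ term of $\bar G$ by at most $p|w_j|^\alpha$ before taking expectations, by (H1). For $j\in Q$ it is at most $p|w_i|^\alpha$. Each link between $Q$ and its complement is counted twice in $\bar G$. Hence
$$2\sum_{i\in Q}\mathbb E_{\pi'}\bar S_i(w_i)\le\bar G+2p|Q|T .$$

It follows that $G(\pi')\ge\gamma\bar G-(3+2a)\,\omega T\log n$. Now average, using (9) and the linearity of $G$ and $\mathcal E$:
$$G(\pi)\ge(c\gamma-C\omega)\,n\log n\;\mathcal E(\pi).$$
The constants here do not depend on $\omega$, so a small $\omega$ proves (ii). ∎

## APPENDIX B: PROOF OF THEOREM 5.2

We work on the event that Thm. 5.1 holds and the row sums of $A$ and $W$ are at most $C\log n$. Write $E=\operatorname{err}(\theta^k)$.

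*Step 1: a bounded copy of the truth.* We claim that some rigid copy $\tilde\theta$ of $\theta^*$ has positions in $\mathbb B(3)$ and satisfies
$$\frac1n\sum_it_i^\alpha\le CE,\qquad t_i=|\theta_i^k-\tilde\theta_i|.$$
Take the copy attaining $E$. If it lies in $\mathbb B(3)$ we are done.

Otherwise its centroid has norm greater than $1$. Since $\theta^k$ is centred, the position errors have mean greater than $1$. They differ from one another by at most $8$, because the two configurations have diameters at most $6$ and $2$. So they are either all at least $1$ or all at most $9$, and in both cases $E\ge1/9$. Then $\tilde\theta=\theta^*$ works, since its position errors are at most $7$.

*Step 2: a nearly true opponent.* Let $\zeta_i=\sigma+2\tau t_i$. We have $t_i\le4B$ and $\zeta_i\le B$. So $\tilde\theta_i-(0,\zeta_i)$ lies in $\mathcal X$, within $5B$ of $\theta_i^k$.

Projection onto $\mathcal X$ does not increase distances. Hence some $\theta_i^\circ\in\Lambda_i$ lies within
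$$\tau(t_i+\zeta_i+\sigma)\le\zeta_i-\sigma/2$$
of that point. It follows that
$$\sigma\le\phi_{ij}(\theta^*)-\phi_{ij}(\theta^\circ)\le2(\zeta_i+\zeta_j). \tag{10}$$
The residual $\eta^\circ=\delta_{ij}-\phi_{ij}(\theta^\circ)$ is therefore nonnegative unless the link is wild. On a clean link it is at most $3(\zeta_i+\zeta_j)$.

*Step 3: the game.* For $h=\phi_{ij}(\theta)-\phi_{ij}(\theta^\circ)\neq0$, formula (3) reads
$$\psi_{ij}\big(\phi_{ij}(\theta^\circ),\phi_{ij}(\theta)\big)=|h|^{\alpha-1}(D-\kappa h),\qquad D=(h-\eta^\circ)_+-(-\eta^\circ)_+ .$$
If $h>0$, then $D\ge0$, and on a clean link $D=h-\min(h,\eta^\circ)$. If $h<0$, then $D\ge-W_{ij}|h|$. Since $h^{\alpha-1}\min(h,\eta^\circ)\le(\eta^\circ)^\alpha$ for $h>0$, we obtain
$$\psi_{ij}\ge(A_{ij}-\kappa)h_+^\alpha+(\kappa-W_{ij})h_-^\alpha-3A_{ij}(\zeta_i^\alpha+\zeta_j^\alpha).$$

By (10), replacing $h$ by $H_{ij}$ costs at most $2(A_{ij}+W_{ij}+2\kappa)(\zeta_i^\alpha+\zeta_j^\alpha)$. Sum over the links, and use (4) with $\pi'=\theta^\circ$:
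$$\sigma^\alpha\ge\Psi(\theta^\circ,\hat\pi)\ge G(\hat\pi)-C\log n\sum_i\zeta_i^\alpha .$$
Thm. 5.1(ii) and Step 1 now give
$$\mathcal E(\hat\pi)\le C(\sigma^\alpha+\tau^\alpha E). \tag{11}$$

*Step 4: rounding.* Take $\pi'$ and $\mathcal T$ from Thm. 5.1(i), and let $\theta'$ be the candidate formed from $\pi'$. Comparing $\theta_i'$ with an independent draw from $\pi_i'$ shows that
$$\mathbb E_{\pi'}|\theta_i-\theta_i'|^\alpha\le2\,\mathbb E_{\pi'}|w_i|^\alpha.$$
So the displacement $w_i'$ of $\theta_i'$ satisfies $|w_i'|^\alpha\le3\,\mathbb E_{\pi'}|w_i|^\alpha$. By (H1), $\rho(\theta',\theta^*)\le C\mathcal E(\hat\pi)$.

The selection rule and the triangle inequality give the same bound, with a larger $C$, for the candidate that is kept. Apply Thm. 5.1(i) to that candidate as a point mass. Since translation does not change $\operatorname{err}$, (11) yields
$$\operatorname{err}(\theta^{k+1})\le C(\sigma^\alpha+\tau^\alpha E).$$
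Here $C$ does not depend on $\tau$. Choose $\tau$ with $C\tau^\alpha\le1/2$. ∎

## APPENDIX C: PROOF OF THEOREM 3.1(ii)

The adversary may treat wild links as blocked, so we may assume $b\le a$. Then $\Gamma=(\sqrt a-\sqrt b)^2/2<1$. Fix a small $\varepsilon>0$.

Rotating a hyperplane about an interior point of the support, we find one that halves $\mu$. Take two distinct interior points of the support that are mirror images in it. Let $O,O'$ be balls about them, small compared with their separation. If the balls are small enough, the bisector of any $x\in O$ and $x'\in O'$ has mass $\frac12\pm\varepsilon$ on each side.

Let $V$ be the first $\lfloor n/\log^2n\rfloor$ nodes, and call the others *references*. Condition on the reference positions and on the types of the links within $V$. W.h.p. the following hold.

- At least half of the nodes of $V$ have no clean link within $V$. Call them *eligible*.
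- Each bisector above has $(\frac12\pm2\varepsilon)n$ references on each side, by the uniform law of large numbers for half-spaces.
- Some reference lies in $O$.

For each eligible $i$, the adversary draws an independent decoy $x_i'\sim\mu$. Suppose one of $x_i,x_i'$ lies in $O$ and the other in $O'$. Let $P$ be the set of references nearer to $x_i$, and $P'$ the set of the others. Let $K\subset P$ be the clean neighbours of $i$ in $P$, and $K'\subset P'$ its wild neighbours in $P'$. Given $x_i$ and $x_i'$, these two sets have probability
$$L=p^{|K|}(1-p)^{|P|-|K|}\,q^{|K'|}(1-q)^{|P'|-|K'|}.$$
Let $L'$ be the same expression with $p$ and $q$ exchanged. The adversary *activates* $i$ with probability $\min(1,L'/L)$.

For an active $i$ and a reference $j$, it reports the smaller of $\|x_i-x_j\|$ and $\|x_i'-x_j\|$ if $j\in K\cup K'$, and the larger otherwise. This is allowed: every clean link receives its true value, and only the wild links to $K'$ are shortened. It reports $2$ on the links within $V$ that are not clean, and true distances everywhere else.

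Reveal to the estimator the active set and all other positions. For each active node, also reveal the unordered pair $\{x_i,x_i'\}$ and the set $K\cup K'$. These determine the observations.

Exchanging a point with its decoy exchanges $L$ and $L'$. So both possibilities produce the revealed data, together with activation, with probability $\min(L,L')$. Given the revealed data, the true positions of the active nodes are therefore independent fair choices.

It remains to count the active nodes. Keep only the outcomes with $|K|=|K'|=k$, where $k=\lfloor\frac12\sqrt{ab}\log n\rfloor$. With the convention $0^0=1$, Stirling's formula gives
$$\binom{|P|}{k}\binom{|P'|}{k}\min(L,L')\ge n^{\sqrt{ab}-(a+b)/2-C\varepsilon-o(1)}=n^{-\Gamma-C\varepsilon-o(1)} .$$
The eligible nodes are activated independently, each with probability at least $2\mu(O)\mu(O')$ times this bound. Choose $\varepsilon$ with $\Gamma+C\varepsilon<1$. Then the number $U$ of active nodes tends to infinity in probability.

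The two possible positions of an active node differ by at least a fixed amount in their distance to a reference in $O$. For small $c_0$, an estimate accurate to $c_0$ would thus determine all $U$ fair choices. This has probability at most $\mathbb E\,2^{-U}+o(1)=o(1)$. ∎

*Remark C.1:* Thm. 3.1 also holds with the distance in (1) and in $\phi_{ij}$ replaced by $\|\cdot\|^2/36$. Up to scale, this is the sum of the two error models of [1]. Facts (H1) and (H2) remain true for $\|s\|\le2$ and $\|u\|,\|u'\|\le8$, and only two arguments change.

In Lemma A.1(i), the limits are nonzero affine functions. In Step 2 of Lemma A.2, add the linearized equations over the sides of a lattice parallelogram and subtract those of its diagonals. This shows that the four values $e_k$ sum to zero. Three disjoint translates of a nearby pair then give $e_k+e_l=0$, and a triangle gives $e_k=0$ at every inner point.

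## REFERENCES

[1] L. Kong, C. Qi and H.-D. Qi, "Classical multidimensional scaling: A subspace perspective, over-denoising and outlier detection", *IEEE Trans. Signal Process.*, 67, 2019.

[2] F. Cailliez, "The analytical solution of the additive constant problem", *Psychometrika*, 48, 1983.

[3] F. Dabek, R. Cox, F. Kaashoek and R. Morris, "Vivaldi: A decentralized network coordinate system", *Proc. SIGCOMM*, 2004.

[4] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements", arXiv:1103.1417.

[5] V. Ekambaram, G. Fanti and K. Ramchandran, "Semi-definite programming relaxation for non-line-of-sight localization", arXiv:1210.5031.

[6] Q. Zhang, X. Zhao and C. Ding, "Matrix optimization based Euclidean embedding with outliers", arXiv:2012.12772.

[7] T. Deng and T. Wang, "Robust multi-dimensional scaling via accelerated alternating projections", arXiv:2501.02208.

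[8] S. Bhore, D. Dey, A. de Mesmay and A. Newman, "Fitting Euclidean distances with minimum disagreements", arXiv:2612.07493.

[9] E. Abbe, A. S. Bandeira and G. Hall, "Exact recovery in the stochastic block model", *IEEE Trans. Inf. Theory*, 62, 2016.

[10] E. Mossel, J. Neeman and A. Sly, "Consistency thresholds for the planted bisection model", *Proc. STOC*, 2015.

[11] B. Hajek, Y. Wu and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming: Extensions", *IEEE Trans. Inf. Theory*, 62, 2016.

[12] U. Feige and J. Kilian, "Heuristics for semirandom graph problems", *J. Comput. Syst. Sci.*, 63, 2001.

[13] Y. Baraud, L. Birgé and M. Sart, "A new method for estimation and model selection: ρ-estimation", *Invent. Math.*, 207, 2017.

[14] P. C. Fishburn, "Probabilistic social choice based on simple voting comparisons", *Rev. Econ. Stud.*, 51, 1984.

[15] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation", *Proc. FOCS*, 2011.

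[16] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models", *Ann. Statist.*, 43, 2015.

[17] A. Lew, E. Nevo, Y. Peled and O. E. Raz, "Sharp threshold for rigidity of random graphs", arXiv:2202.09917.

[18] R. Koenker and G. Bassett, "Regression quantiles", *Econometrica*, 46, 1978.

[19] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
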